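# A Short Analysis of Diameter-based Interactive Structure Discovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the theorem of Tosh and Hsu (2020) that bounds the query complexity of noise-tolerant diameter-based active learning. The proof writes their potential as a sum over pairs of structures and applies one scalar inequality to each term. It recovers their bound with its stated constants and removes its quadratic dependence on the splitting and noise parameters.

## 1 Introduction

An interactive learner chooses its own questions, and the answers it gets may be wrong. Tosh and Dasgupta (2017) showed that, with correct answers, a classifier can be learned by choosing questions that shrink the average diameter of a posterior distribution. Tosh and Hsu (2020) extended this method to general structures and noisy answers. Their central guarantee, Theorem 7 of the arXiv version, bounds the queries and samples that their algorithm NDBAL needs under bounded noise.

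Their proof, the only one we know of, has three main steps. The first computes the expected change in a potential, using a matrix indexed by pairs of responses and three auxiliary inequalities. The second is a separate calculation for powers of the posterior mass of the target. The third applies the Azuma–Hoeffding inequality to the relative decrements of the potential.

In this work, we measure the mass of each structure relative to that of the target. The normalizing constant then cancels, and each term of the potential evolves by itself. A one-line estimate for a single term replaces the first two steps, and Markov's inequality replaces the third. We use none of their lemmas. Besides Markov's inequality, the only tool we cite is Ville's maximal inequality.

### 1.1 Paper organization

Section 2 sets up the problem and Section 3 recalls the algorithm. Section 4 states the one-step estimate and derives consistency and the main theorem from it. The appendix contains all proofs. We do not revisit the Bayesian rates or the lower bound of Tosh and Hsu.

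## 2 Interactive structure discovery

We work in the setting of their theorem. There is a finite class $\mathcal G$ of *structures*, each a function from a set $\mathcal A$ of *atoms* to a response set $\mathcal Y$ with $2\le|\mathcal Y|<\infty$. The learner can sample atoms from a distribution $\mathcal D$.

The objective is given by a symmetric function $d:\mathcal G\times\mathcal G\to[0,1]$ with $d(g,g)=0$. No triangle inequality is assumed. For a target $g^*\in\mathcal G$, the learner seeks a distribution $\pi$ on $\mathcal G$ with small error
$$\operatorname{err}(\pi)=\mathbb E_{g\sim\pi}[d(g,g^*)].$$

## 3 Diameter-based structure discovery

The learner cannot evaluate this error, so it works with the *average diameter*
$$\operatorname{avg\text{-}diam}(\pi)=\mathbb E_{g,g'\sim\pi}[d(g,g')].$$
Up to the factor 2, the following comparison is due to Tosh and Dasgupta (2017).

**Lemma 1.** *Every distribution $\pi$ on $\mathcal G$ satisfies $\operatorname{avg\text{-}diam}(\pi)\ge2\pi(g^*)\operatorname{err}(\pi)$.*

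The part of the average diameter that response $y$ to atom $a$ contradicts is
$$s_\pi(a,y)=\mathbb E_{g,g'\sim\pi}\Big[d(g,g')\big(1-\mathbf 1[g(a)=y=g'(a)]\big)\Big].$$
The atom $a$ *$\rho$-average splits* $\pi$ if $s_\pi(a,y)\ge\rho\operatorname{avg\text{-}diam}(\pi)$ for every $y$. This is a rearrangement of the definition of Tosh and Hsu. For $\rho,\tau\in(0,1]$, the class has *average splitting index* $(\rho,\epsilon,\tau)$ if, whenever $\operatorname{avg\text{-}diam}(\pi)>\epsilon$, an atom drawn from $\mathcal D$ $\rho$-average splits $\pi$ with probability at least $\tau$.

### 3.1 Finding a good query

Tosh and Hsu choose among candidate atoms with the following procedure.

> **SELECT** (distribution $\pi$, $m$ candidate atoms, parameters $\alpha,\gamma\in(0,1)$)
>
> 1. Set $N=\frac{6(2+\alpha)}{\alpha^2}\ln\frac{m+|\mathcal Y|}{\gamma}$. Start a counter $S^{a,y}$ at zero for each candidate $a$ and response $y$.
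> 2. Draw $g,g'\sim\pi$ independently. Add $d(g,g')(1-\mathbf 1[g(a)=y=g'(a)])$ to each $S^{a,y}$.
> 3. If some candidate $a$ has $S^{a,y}\ge N$ for all $y$, return it. Otherwise go to step 2.

Each counter grows at mean rate $s_\pi(a,y)$, so a well-splitting atom tends to finish first. As in their paper, a Chernoff bound makes this precise.

**Lemma 2.** *Let $\alpha=1/2$, $\gamma\le1/8$ and $\operatorname{avg\text{-}diam}(\pi)>0$. Suppose some candidate $\rho$-average splits $\pi$. With probability at least $1-\gamma/2$, SELECT draws at most*
$$k=\left\lceil\frac{75}{\rho\operatorname{avg\text{-}diam}(\pi)}\ln\frac{m+|\mathcal Y|}{\gamma}\right\rceil$$
*pairs and returns an atom that $(5\rho/8)$-average splits $\pi$.*

Tosh and Hsu state a split of $\rho/2$ here. The value $5\rho/8$ takes no extra work, and it lets us reach the explicit constant in their theorem.

### 3.2 Noise-tolerant DBAL

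> **NDBAL** (prior $\pi_0=\pi$, parameter $\beta>0$). In round $t=1,2,\dots$:
>
> 1. Draw $m_t$ candidates independently from $\mathcal D$.
> 2. Run SELECT on $\pi_{t-1}$ and these candidates to obtain $a_t$. Query $a_t$ and receive $y_t$.
> 3. Set $\pi_t(g)\propto\pi_{t-1}(g)\exp(-\beta\,\mathbf 1[g(a_t)\ne y_t])$.

SELECT can run forever if no candidate is useful. To define the process on every outcome, we treat this as a round with no query and set $\pi_t=\pi_{t-1}$. On the event described in the main theorem, this never happens before the target error is reached.

## 4 Theoretical guarantees

Let $\mathcal F_t$ be the history through round $t$. Write $\mathbb E_t$ for expectation conditioned on everything that precedes the response $y_t$. Given this information, $y_t$ has law $\eta(\cdot\mid a_t)$. Throughout, $\pi(g^*)>0$ and the noise is bounded as follows.

**Assumption 1.** *For some $\lambda\in(0,1]$, we have $\eta(g^*(a)\mid a)-\eta(y\mid a)\ge\lambda$ for all atoms $a$ and all $y\ne g^*(a)$.*

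Define the odds $w_t(g)=\pi_t(g)/\pi_t(g^*)$. The two quantities to be controlled are polynomials in the odds with nonnegative coefficients:
$$M_t=\frac1{\pi_t(g^*)}=\sum_g w_t(g),\qquad
\Phi_t=\frac{\operatorname{avg\text{-}diam}(\pi_t)}{\pi_t(g^*)^2}=\sum_{g,g'}d(g,g')\,w_t(g)\,w_t(g').$$
Lemma 1 gives $\Phi_t\ge2\operatorname{err}(\pi_t)$.

A query leaves a term unchanged if its structures all agree with $g^*$ on the queried atom. Every other term shrinks in expectation. Summing over terms gives both parts of the next lemma.

**Lemma 3.** *Suppose Assumption 1 holds and $0<\beta\le\lambda/10$. Then $\mathbb E_t[M_t]\le M_{t-1}$ and $\mathbb E_t[\Phi_t]\le\Phi_{t-1}$. If $a_t$ $\rho$-average splits $\pi_{t-1}$, then*
$$\mathbb E_t[\Phi_t]\le\big(1-\tfrac9{10}\rho\lambda\beta\big)\Phi_{t-1}.$$

The ingredients have a history. The potential $\Phi_t$ is that of Tosh and Hsu, as is the use of a maximal inequality to keep $\pi_t(g^*)$ large. The odds $M_t-1$ go back to Burnashev and Zigangirov (1974). Nowak (2011) combined their contraction with Markov's inequality, and Tosh and Dasgupta (2018) bounded their drift under Assumption 1.

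The scalar estimate is a case of the standard passage from a Bernstein condition to the central condition (van Erven et al., 2015). Measuring progress on pairs is due to Dasgupta (2005). Golovin et al. (2010) gave pairs product weights, and Chen et al. (2017) discounted these weights under noise. Our contribution is to apply the scalar estimate to each pair in $\Phi_t$ separately, which makes the longer calculations unnecessary.

### 4.1 Consistency

As a first application, consider NDBAL with a fixed number of candidates per round. We need distant structures to be distinguishable.

**Assumption 2.** *If $d(g,g')>0$, then $\Pr_{a\sim\mathcal D}(g(a)\ne g'(a))>0$.*

**Theorem 4** (cf. Tosh and Hsu, Theorem 6). *Suppose Assumptions 1 and 2 hold, $0<\beta\le\lambda/10$, and $m_t=m\ge1$ for all $t$. For any choice of the parameters of SELECT, $\operatorname{err}(\pi_t)\to0$ almost surely.*

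### 4.2 Convergence rates

The main theorem needs only Assumption 1. Given $\delta\in(0,1)$, put
$$\delta_t=\frac{\delta}{4t(t+1)},\qquad m_t=\left\lfloor\frac1\tau\ln\frac1{\delta_t}\right\rfloor .$$
In round $t$, NDBAL draws $m_t$ candidates and calls SELECT with $\alpha=1/2$ and $\gamma=\delta_t$. This confidence schedule is implicit in the resource bounds and proof of Tosh and Hsu.

**Theorem 5.** *Let $\epsilon,\delta\in(0,1)$ and $\epsilon_o=\epsilon\delta\pi(g^*)/4$. Suppose Assumption 1 holds, $0<\beta\le\lambda/10$, and $\mathcal G$ has average splitting index $(\rho,\epsilon_o,\tau)$. With probability at least $1-\delta$, NDBAL reaches a posterior of error at most $\epsilon$ having used:*

*(a) at most $T=\left\lceil\dfrac{16}{9\rho\lambda\beta}\ln\dfrac1{\epsilon\delta\pi(g^*)^2}\right\rceil$ rounds, each with one query;*

*(b) $m_t\le\dfrac1\tau\ln\dfrac{4t(t+1)}\delta$ atoms in round $t$;*

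*(c) at most $n_t=\left\lceil\dfrac{75}{\rho\epsilon_o}\ln\dfrac{4(m_t+|\mathcal Y|)t(t+1)}\delta\right\rceil$ pairs of structures in round $t$.*

Parts (b) and (c) give the corresponding bounds of Tosh and Hsu. Part (a) implies their bound on the number of rounds exactly as they state it.

**Corollary 6** (Tosh and Hsu, Theorem 7). *Theorem 5 remains true with the bound in (a) replaced by*
$$B=\frac2{\rho\lambda\beta(1-\beta)}\max\left(\ln\frac1{\epsilon\pi(g^*)^2},\ \frac{2e^{2\beta}}{\rho\lambda\beta(1-\beta)}\ln\frac1\delta\right).$$

The term of order $(\rho\lambda\beta)^{-2}\ln(1/\delta)$ in $B$ comes from the Azuma–Hoeffding step and is absent from Theorem 5. At $\beta=\lambda/10$, the coefficient of $\ln(1/\delta)$ improves from order $\rho^{-2}\lambda^{-4}$ to order $\rho^{-1}\lambda^{-2}$.

## A Proofs from Section 3

### A.1 Proof of Lemma 1

In the sum defining the average diameter, keep only the pairs $(g,g^*)$ and $(g^*,g)$. Each family contributes $\pi(g^*)\operatorname{err}(\pi)$, and their common pair contributes zero. ∎

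### A.2 Proof of Lemma 2

Here $N=60\ln\frac{m+|\mathcal Y|}\gamma\ge60$. With $s=\rho\operatorname{avg\text{-}diam}(\pi)\le1$, we have $5N/4\le ks\le5N/4+1$.

Consider the counters after $k$ draws, continuing to draw even if SELECT has returned. Each counter $S=S^{a,y}$ is a sum of independent $[0,1]$-valued variables, with $\mathbb ES=k\,s_\pi(a,y)$. For $x>0$ and $u\in[0,1]$, convexity gives $x^u\le1+(x-1)u$. Hence $\mathbb E[x^S]\le e^{(x-1)\mathbb ES}$. We apply Markov's inequality to $x^S$ twice, using $\ln(5/4)=0.2231\ldots$

- Fix a candidate that $\rho$-average splits $\pi$. Each of its $|\mathcal Y|$ counters has mean at least $5N/4$. Taking $x=4/5$ gives
$$\Pr(S<N)\le(5/4)^Ne^{-N/4}\le e^{-N/45}.$$
- Each candidate that fails to $(5\rho/8)$-average split $\pi$ has a counter of mean less than $\frac58(\frac{5N}4+1)\le\frac{4N}5$. For that counter, taking $x=5/4$ gives
$$\Pr(S\ge N)\le(4/5)^Ne^{N/5}\le e^{-N/45}.$$

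These events have total probability at most $(m+|\mathcal Y|)e^{-N/45}\le\gamma^{4/3}\le\gamma/2$. If none occurs, SELECT has returned by draw $k$. Since counters never decrease, it has not returned a candidate of the second kind. ∎

## B Proofs from Section 4

### B.1 Proof of Lemma 3

A round with no query changes nothing. Otherwise, write $a=a_t$. The update rule says
$$w_t(g)=w_{t-1}(g)\,e^{\beta Z_g},\qquad Z_g=\mathbf 1[y_t=g(a)]-\mathbf 1[y_t=g^*(a)].$$
Call $g$ *wrong* if $g(a)\ne g^*(a)$. If $g$ is wrong, then $|Z_g|\le1$ and $\mathbb E_t[Z_g]\le-\lambda$ by Assumption 1. Otherwise $Z_g=0$.

Each term of $M_{t-1}$ or $\Phi_{t-1}$ is therefore multiplied by $e^{\beta U}$, where $U=Z_g$ or $U=Z_g+Z_{g'}$. Let $j\in\{0,1,2\}$ count the wrong structures in the term. Then $|U|\le j$ and $\mathbb E_t[U]\le-j\lambda$. Since $e^x\le1+x+x^2$ for $|x|\le1$,
$$\mathbb E_t[e^{\beta U}]\ \le\ 1-j\beta(\lambda-j\beta)\ \le\ 1-\tfrac9{10}\lambda\beta\,\mathbf 1[j\ge1].$$
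Summing over terms shows that neither $M_t$ nor $\Phi_t$ increases in expectation. The terms of $\Phi_{t-1}$ with $j\ge1$ add up to $s_{\pi_{t-1}}(a,g^*(a))/\pi_{t-1}(g^*)^2$. When $a$ $\rho$-average splits $\pi_{t-1}$, this is at least $\rho\,\Phi_{t-1}$, which proves the last claim. ∎

### B.2 Proof of Theorem 4

By finiteness and Assumption 2, there is a $p>0$ such that a random atom distinguishes any given pair at positive distance with probability at least $p$.

If $\Phi_{t-1}>0$, let $(g,g')$ index its largest term. With probability at least $p^m$, every candidate in round $t$ distinguishes $g$ from $g'$, and so $|\mathcal G|^{-2}$-average splits $\pi_{t-1}$. All counters then grow at a positive mean rate, so SELECT almost surely returns one of these candidates. By Lemma 3,
$$\mathbb E[\Phi_t\mid\mathcal F_{t-1}]\le\big(1-\tfrac9{10}\lambda\beta p^m|\mathcal G|^{-2}\big)\Phi_{t-1}.$$
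This also holds when $\Phi_{t-1}=0$. Thus $\sum_t\mathbb E[\Phi_t]<\infty$, and $\operatorname{err}(\pi_t)\le\Phi_t/2\to0$ almost surely. ∎

### B.3 Proof of Theorem 5

Call round $t$ *good* if SELECT draws at most $n_t$ pairs and returns an atom that $(5\rho/8)$-average splits $\pi_{t-1}$. Let $A_t$ be the event that rounds $1,\dots,t$ are all good, with $A_0$ the sure event. We exclude three events.

**(i) Some $t$ has $\pi_t(g^*)\le\delta\pi(g^*)/8$.** Ville's inequality states that a nonnegative supermartingale $(X_t)$ satisfies $\Pr(\exists t:X_t\ge x)\le\mathbb E[X_0]/x$ for $x>0$ (Ville, 1939). By Lemma 3 it applies to $M_t$, so this event has probability at most $\delta/8$.

**(ii) Some round $t$ starts with $\operatorname{avg\text{-}diam}(\pi_{t-1})>\epsilon_o$ and is not good.** Given such a start, the probability that no candidate $\rho$-average splits $\pi_{t-1}$ is at most $(1-\tau)^{m_t}\le\delta_t$. (Rounding $m_t$ down is harmless: $\ln\frac1{\delta_t}\ge2$ gives $m_t\ge\frac{2-\tau}{2\tau}\ln\frac1{\delta_t}$, and $1-\tau\le e^{-2\tau/(2-\tau)}$.) If some candidate does split, Lemma 2 bounds the failure probability by $\delta_t/2$. The event therefore has probability at most $\frac32\sum_t\delta_t=3\delta/8$.

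**(iii) $A_T$ holds and $\Phi_T>2\epsilon$.** Put $r=\frac9{10}\cdot\frac58\,\rho\lambda\beta=\frac9{16}\rho\lambda\beta$. The event $A_t$ is determined before $y_t$ is drawn, and $A_t\subseteq A_{t-1}$. Lemma 3 thus gives
$$\mathbb E[\Phi_t\mathbf 1_{A_t}]\le(1-r)\,\mathbb E[\Phi_{t-1}\mathbf 1_{A_{t-1}}].$$
Iterating, $\mathbb E[\Phi_T\mathbf 1_{A_T}]\le e^{-rT}/\pi(g^*)^2\le\epsilon\delta$. By Markov's inequality, this event has probability at most $\delta/2$.

With probability at least $1-\delta$, none of the three occurs. In that case, whenever $\operatorname{err}(\pi_{t-1})>\epsilon$, Lemma 1 and the exclusion of (i) give
$$\operatorname{avg\text{-}diam}(\pi_{t-1})>2\cdot\frac{\delta\pi(g^*)}8\cdot\epsilon=\epsilon_o,$$
so round $t$ is good by the exclusion of (ii). Hence every round is good until the error first drops to $\epsilon$ or below, which proves (c). If this has not happened by round $T-1$, then $A_T$ holds, and the exclusion of (iii) gives $\operatorname{err}(\pi_T)\le\Phi_T/2\le\epsilon$. This proves (a). Part (b) is the definition of $m_t$. ∎

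### B.4 Proof of Corollary 6

If $\operatorname{err}(\pi)\le\epsilon$, no rounds are needed. Otherwise $\epsilon<1-\pi(g^*)$, so $L=\ln\frac1{\epsilon\pi(g^*)^2}\ge\ln4>1$. Since $\rho\lambda\beta\le1/10$, we have $r=\frac9{16}\rho\lambda\beta<\frac1{16}$ and
$$rB\ \ge\ \tfrac98\max\big(L,\,20\ln\tfrac1\delta\big)\ \ge\ \tfrac{17}{16}L+\tfrac{20}{16}\ln\tfrac1\delta\ \ge\ L+\ln\tfrac1\delta+r\ \ge\ rT .$$
Thus $T\le B$. ∎
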